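# Asymptotic behaviour of orthogonal polynomials at a Fisher–Hartwig point under a one-point Dini condition. Application to the eigenvalues of random unitary matrices

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soit $\mu$ une mesure sur le cercle dont l'écart relatif au poids $|(1-t)^\delta|^2$, $\alpha=\Re\delta>-\frac12$, vérifie la condition de Dini au seul point $1$. Ses polynômes orthonormaux sont alors d'ordre $N^\alpha$ en ce point. Ils y ont, à un facteur de module un près, l'asymptotique du poids modèle si et seulement si les coefficients de Verblunsky tendent vers zéro.

**Abstract.** Let $\varphi_N$ be the orthonormal polynomials of a finite measure $\mu$ on the unit circle. Suppose that $\mu$ agrees with the weight $|(1-t)^\delta|^2$, $\alpha=\Re\delta>-\frac12$, up to a relative error satisfying Dini's integral condition at the single point $1$. With no other assumption, $|\varphi_N(1)|\asymp N^\alpha$. The confluent hypergeometric asymptotics of $\varphi_N$ near $1$ hold, up to a unimodular factor, if and only if the Verblunsky coefficients tend to zero. Szegő's condition is not needed. We identify the factor when the logarithm of the relative density also satisfies Dini's condition. Among monotone majorants $\omega$ of this logarithm, Dini's condition is optimal: when it fails, $|\varphi_N(1)|$ can be as large as $N^\alpha\exp\big((2/\pi^2+o(1))\int_{1/N}^\pi\omega(\theta)\,d\theta/\theta\big)$, and no larger.

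**Keywords.** Orthogonal polynomials on the unit circle, Fisher–Hartwig singularity, Dini's test, random unitary matrices.

## 1. Introduction

Consider a random unitary matrix whose eigenvalues have a law proportional to
$$\prod_{j<k}|t_j-t_k|^2\,d\mu(t_1)\cdots d\mu(t_N).\tag{1}$$
Its correlation functions are determinants of the Christoffel–Darboux kernel of $\mu$. The eigenvalues near $1$ are therefore governed by the monic orthogonal polynomial $\Phi_N$ and its derivatives at that point.

Rambour and Seghier [RS] treat the weight $|1-t|^{2\alpha}c(t)$ with $|\alpha|<\frac12$. They take $c$ positive and in a Beurling class of index $3/2$, which we read as $\sum|k|^{3/2}|\hat c(k)|<\infty$. Write $c=|c_1|^2$ with $c_1$ outer, and normalise $c_1(0)=1$. Their Theorems 3 and 4 give
$$\Phi_N^{(j)}(1)\sim\frac{N^{\alpha+j}}{\overline{c_1(1)}}\,\frac{\Gamma(\alpha+j+1)}{\Gamma(2\alpha+j+1)}\tag{2}$$
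and a similar formula for the reversed polynomial. From these they deduce the limits of the kernel and of the eigenvalue counts.

For the kernel the problem is now settled. Eichinger, Lukić and Woracek [ELW] proved that a limit exists, at a regularly varying scale, exactly when $\mu$ has a power-law tangent measure at the point.

The polynomials are more delicate, as partial sums of a Fourier series are more delicate than Fejér means. They can be unbounded for a weight bounded below [R1], and even for a positive continuous weight [Am].

- At a regular point, the Bernstein–Szegő theorem [Sz, Ch. XII] needs a modulus of continuity on the whole circle. Freud [F, Ch. V] and Badkov [B1] localised the smoothness assumption within the Szegő class. For recent work in that class see Bessonov and Denisov [BD] and Bessonov and Nicolau [BN].
- At a singular point, asymptotics for all $\alpha>-\frac12$ are known when $c$ is positive and regular on the whole circle. See Badkov [B2], Martínez-Finkelshtein, McLaughlin and Saff [MMS], and Deift, Its and Krasovsky [DIK], who also allow jumps.
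- Outside the Szegő class, the pointwise results we know compare two measures [MNT2], or concern ratios of nearby values [L].

In this article we show that Dini's condition at one point suffices, as it does for Fourier series. The exponent may be any complex number of real part greater than $-\frac12$. Away from the point the measure is arbitrary. Arbitrarily close to the point it may still have gaps, atoms and unbounded density. Under this hypothesis we prove the following.

1. The orthonormal polynomial always has the order $N^\alpha$ at $1$ (Theorem 1).
2. It has the model asymptotics near $1$, up to a unimodular factor, if and only if the Verblunsky coefficients tend to zero (Theorem 2).
3. Formula (2) itself holds if $\log c$ also satisfies Dini's condition at $1$ (Theorem 3).

A factor which is bounded above and below and satisfies Lebesgue's test is allowed throughout, with $c_1(e^{-1/N})$ in place of $c_1(1)$. Theorem 4 shows that no weaker monotone majorant than a Dini one is sufficient, and gives the exact rate of growth otherwise.

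For $\alpha=0$ inside the Szegő class our results are close to the works cited above. The main novelties are the removal of the global hypothesis, the one-point condition at a singularity, and the sharp rate. We do not treat the individual coefficients of $\Phi_N$.

The proof follows the Blaschke product $t\Phi_N/\Phi_N^*$ along the radius ending at $1$. The role of this quotient in pointwise asymptotics is known from [BD]. Its hyperbolic derivative is the modulus of a Verblunsky coefficient of a Möbius image of $\mu$. We estimate it through the Bernstein–Szegő identity, as in the proofs of Rakhmanov's theorem [R2, MNT1]. An additional weight makes the estimate linear in a total variation distance, so that it can be integrated along the radius. The passage from kernels to polynomials follows an idea of Lubinsky [L] and uses [ELW], which is our only non-classical input.

## 2. Notation and definitions. Statement of the results

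### 2.1. Notation. Definitions

We write $t=e^{i\theta}$, $|\theta|\le\pi$, for a point of the circle, $m$ for normalised arc length, and $\mu'$ for the density of $\mu$ with respect to $m$. The norm of a measure is its total variation. Other norms and scalar products are those of $L^2(\mu)$ unless stated otherwise.

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, and put $p^*(z)=z^N\overline{p(1/\bar z)}$ for $p\in\mathcal P_N$. Define
$$\varphi_N=\frac{\Phi_N}{\|\Phi_N\|},\qquad a_N=-\overline{\Phi_{N+1}(0)},\qquad B_N(z)=\frac{z\varphi_N(z)}{\varphi_N^*(z)}.$$
The $a_N$ are the Verblunsky coefficients.

We use the following classical facts [Si, Ch. 1–2]. The polynomial $\varphi_N^*$ has no zero in the closed disc, so $B_N$ is a Blaschke product. Moreover
$$\Phi_{N+1}=z\Phi_N-\bar a_N\Phi_N^*,\qquad \sqrt{1-|a_N|^2}\,\varphi_{N+1}^*=(1-a_NB_N)\varphi_N^*,\tag{3}$$
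$$K_N(z,w):=\sum_{j=0}^N\varphi_j(z)\overline{\varphi_j(w)}=\varphi_N^*(z)\overline{\varphi_N^*(w)}\,\frac{1-B_N(z)\overline{B_N(w)}}{1-z\bar w},\tag{4}$$
$$\int|p|^2d\mu=\int|p|^2|\varphi_N|^{-2}dm\qquad(p\in\mathcal P_N).\tag{5}$$
Finally, $1/K_N(1,1)=\min\{\|p\|^2:p\in\mathcal P_N,\ p(1)=1\}$, and this tends to $\mu(\{1\})$.

Fix $\delta=\alpha+ib$ with $\alpha>-\frac12$ and $b\in\mathbb R$. The model weight and the limit function are
$$w_\delta(t)=|(1-t)^\delta|^2=|1-t|^{2\alpha}e^{b(\pi\operatorname{sgn}\theta-\theta)},\qquad E(z)=\frac{\Gamma(\bar\delta+1)}{\Gamma(2\alpha+1)}\,{}_1F_1(\delta;2\alpha+1;iz).$$

We say that $\mu$ satisfies **hypothesis (H)** if $d\mu=e^Vw_\delta\,d\nu$, where $\nu$ and $V$ are as follows.

**(H1)** The finite positive measure $\nu$ satisfies Dini's condition at $1$:
$$\mathcal D=\int\frac{d|\nu-m|(t)}{|1-t|}<\infty.$$

**(H2)** The function $V(\theta)$ is real, bounded, Borel and $2\pi$-periodic, and satisfies Lebesgue's test: as $h\to0$,
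$$\frac1{|h|}\int_{|\theta|\le|h|}|V(\theta)-V(0)|\,d\theta\to0,\qquad \Lambda(h):=\int_{-\pi}^{\pi}\frac{|V(\theta+h)-V(\theta)|}{|\theta|+|h|}\,d\theta\to0.$$

The main case is that of constant $V$. It contains every weight $c\,w_\delta$ with $c\ge0$, $c(1)>0$ and $\int|c-c(1)|\,|1-t|^{-1}dm<\infty$.

A bounded $V$ also satisfies (H2) if it is continuous at $0$ and of bounded variation nearby, or if it has modulus of continuity $o(1/|\log h|)$ near $0$. Outside any neighbourhood of $1$, (H) places no restriction on $\mu$.

### 2.2. Statement of the results

#### 2.2.1. Orthogonal polynomials

**Theorem 1.** *Under (H) there is a constant $C$ such that $C^{-1}N^\alpha\le|\varphi_N(1)|\le CN^\alpha$ for all $N\ge1$.*

**Theorem 2.** *Under (H) the following are equivalent.*

*i) $a_N\to0$.*

*ii) There are complex numbers $\lambda_N$ with $|\lambda_N|^2=e^{V(0)}$ such that, locally uniformly for $z\in\mathbb C$,*
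$$\lambda_N\,N^{-\delta}\varphi_N^*(e^{iz/N})\longrightarrow E(z).\tag{6}$$

**Remark 1.** By Rakhmanov's theorem [R2], i) holds whenever $\mu'>0$ almost everywhere.

The next statement identifies $\lambda_N$.

**Theorem 3.** *Assume (H) and $\int|\log\nu'|\,|1-t|^{-1}dm<\infty$. Put*
$$c=e^V\nu',\qquad c_1(z)=\exp\Big(\frac12\int\frac{t+z}{t-z}\log c\,dm\Big).$$
*Then (6) holds with $c_1(e^{-1/N})$ in place of $\lambda_N$. If $V$ is constant, this number converges to a nonzero limit $c_1(1)$.*

**Corollary 1.** *Under the hypotheses of Theorem 3, with $V$ constant, we have for every fixed $j\ge0$*
$$(\Phi_N^*)^{(j)}(1)=\frac{c_1(0)}{c_1(1)}N^{\delta+j}\Big(\frac{(\delta)_j\,\Gamma(\bar\delta+1)}{\Gamma(2\alpha+j+1)}+o(1)\Big),$$
$$\Phi_N^{(j)}(1)=\frac{c_1(0)}{\overline{c_1(1)}}N^{\bar\delta+j}\Big(\frac{\Gamma(\delta+j+1)}{\Gamma(2\alpha+j+1)}+o(1)\Big).$$

Here $(\delta)_j=\delta(\delta+1)\cdots(\delta+j-1)$. For real $\delta\in(-\frac12,\frac12)$ and smooth positive $c$, these are Theorems 3 and 4 of [RS].

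At regular points the upper bound of Theorem 1 is uniform.

**Corollary 2.** *Let $\mu$ be a finite measure which, on an open arc, is absolutely continuous with a positive Dini-continuous density. Then the $\varphi_N$ are uniformly bounded on each compact subarc.*

We turn to optimality. Let $\omega$ be continuous and nondecreasing on $[0,\pi]$, with $\omega(0)=0$. Let $\mathcal C_\omega$ be the set of real continuous functions $W$ on the circle such that $|W(\theta)|\le\omega(|\theta|)$. For the measure $e^Ww_\delta\,m$ put
$$f_N(W)=\log\big(N^{-\alpha}|\varphi_N(1)|\big),\qquad\Omega_N=\int_{1/N}^\pi\omega(\theta)\frac{d\theta}\theta.$$

**Theorem 4.** *Suppose that $\Omega_N\to\infty$. Then every $W\in\mathcal C_\omega$ satisfies*
$$\limsup_{N\to\infty}\frac{|f_N(W)|}{\Omega_N}\le\frac2{\pi^2}.$$
*There is $W\in\mathcal C_\omega$ for which $f_N(W)/\Omega_N$ has upper limit $2/\pi^2$ and lower limit $-2/\pi^2$.*

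**Remark 2.** If $\Omega_N$ is bounded, Theorem 3 applies with $\nu=e^Wm$ and $V=0$. Hence the formulas of Corollary 1, and likewise the bounds of Theorem 1, hold throughout $\mathcal C_\omega$ if and only if $\int_0^\pi\omega(\theta)\,d\theta/\theta<\infty$.

#### 2.2.2. Random unitary matrices

For a compact interval $I$, let $\mathcal K$ be the operator on $L^2\big(I,\ |u|^{2\alpha}e^{\pi b\operatorname{sgn}u}\,du/2\pi\big)$ with kernel
$$\mathcal K(u,v)=\frac{E(u)\overline{E(v)}-e^{i(u-v)}\overline{E(u)}E(v)}{-i(u-v)}.$$

**Theorem 5.** *Assume (H) and $a_N\to0$. Under the law (1), for every $k\ge0$,*
$$\lim_{N\to\infty}\mathbb P\big(\#\{j:N\theta_j\in I\}=k\big)=\frac{(-1)^k}{k!}\frac{d^k}{d\zeta^k}\det(\mathrm{Id}-\zeta\mathcal K)\Big|_{\zeta=1}.$$

**Remark 3.** This extends Theorems 5 and 6 of [RS]. The limit does not depend on $c(1)$. The kernel is known, and what is added to [ELW] is only that the scale is exactly $N$.

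## 3. Proofs of the results

Multiplying $\mu$ by a constant, we assume $V(0)=0$. The explicit formulas for the model weight are collected in the Appendix.

Put $x=1-t$. For $0<r\le1$ set
$$z_r=\frac1{1+r},\qquad k_r=\frac{\sqrt{1-z_r^2}}{1-z_rt}=\frac{\sqrt{r(2+r)}}{x+r},\qquad P_r=|k_r|^2,\qquad g_r=x^{-\delta}k_r.$$
Thus $P_r$ is the Poisson kernel at $z_r$. On the circle $\Re x\ge0$, so $|x+r|^2\ge|x|^2+r^2$. It follows that
$$P_r\le\frac C{|x|+r},\qquad\int_\rho^1P_r\frac{dr}r\le\frac C{|x|+\rho}\quad(0\le\rho\le1).\tag{7}$$

We define the local scale $\tau_N$ by
$$K_N(1,1)=\frac{|E(0)|^2}{2\alpha+1}\,\tau_N^{2\alpha+1}.$$
It tends to infinity when $\mu(\{1\})=0$. For the model weight, $\tau_N\sim N$.

### 3.1. Proof of Theorems 1 and 2

#### 3.1.1. The hyperbolic derivative of $B_N$

In this paragraph $\mu$ is any finite measure with infinite support. Let $d$ be the distance on the unit disc for the metric $2|dz|/(1-|z|^2)$, so that
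$$\sinh\tfrac12d(z,w)=\frac{|z-w|}{\sqrt{(1-|z|^2)(1-|w|^2)}}.$$

For $|z|<1$, the vector $e_z=K_N(\cdot,z)/\sqrt{K_N(z,z)}$ is a unit normal to the hyperplane $(t-z)\mathcal P_{N-1}$ of $\mathcal P_N$. The map $p\mapsto p^*$ is antiunitary, so $e_z^*$ is a unit normal to $(1-\bar zt)\mathcal P_{N-1}$.

Put $\gamma_N(z,w)=|\langle e_z,e_w^*\rangle|$. Reversing (4) gives
$$K_N(\cdot,w)^*(z)=\varphi_N^*(z)\varphi_N^*(w)\,\frac{B_N(z)-B_N(w)}{z-w},$$
and therefore
$$\gamma_N(z,w)=\frac{\sinh\frac12d(B_N(z),B_N(w))}{\sinh\frac12d(z,w)},\qquad\gamma_N(z,z)=\frac{(1-|z|^2)|B_N'(z)|}{1-|B_N(z)|^2}.\tag{8}$$
Integrating along the radius, we get for $\rho\le r_0\le1$
$$d\big(B_N(z_{r_0}),B_N(z_\rho)\big)\le\int_\rho^{r_0}\gamma_N(z_r,z_r)\frac{dr}r.\tag{9}$$

**Lemma 1.** *For $N\ge1$ and every $p\in(x+r)\mathcal P_{N-1}$,*
$$\gamma_N(z_r,z_r)\le5\,\big\||p|^2\mu-P_rm\big\|.$$

*Proof.* We first prove the analogous statement at the origin, where $\gamma_N(0,0)=|a_n|$ with $n=N-1$:
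$$|a_n|\le5\Delta,\qquad\Delta=\big\||p|^2\mu-m\big\|,\quad p\in\mathcal P_n.\tag{10}$$

Since $\Phi_{n+1}\perp\Phi_n^*$, the recursion (3) gives $\bar a_n=\int B_n|\varphi_n|^2d\mu$. Choose $|\lambda|=1$ with $\lambda\bar a_n=|a_n|$, and set $h=1-\Re(\lambda B_n)$. On the circle $0\le h\le2$, and
$$\int h\,dm=1,\qquad\int h|\varphi_n|^2d\mu=1-|a_n|,\qquad\int h\frac{|p|^2}{|\varphi_n|^2}dm=\int|p|^2d\mu\le1+\Delta.$$
The last equality follows from (5), because $B_n|p|^2/|\varphi_n|^2=t\,p\,p^*/(\varphi_n^*)^2$ is holomorphic on the closed disc and vanishes at $0$.

Add the last two relations. The arithmetic–geometric mean inequality and $\sqrt y\ge1-|y-1|$ give
$$2-|a_n|+\Delta\ge2\int h\sqrt{|p|^2\mu'}\,dm\ge2-4\Delta.$$
This is (10).

Now let $\psi(\zeta)=(\zeta+z_r)/(1+z_r\zeta)$ and $\sigma=|1+z_r\zeta|^{-2N}(\psi^{-1})_*\mu$. The map $p\mapsto\tilde p=(1+z_r\zeta)^N\,p\circ\psi$ is unitary from $\mathcal P_N\subset L^2(\mu)$ onto $\mathcal P_N\subset L^2(\sigma)$. It sends $(t-z_r)\mathcal P_{N-1}$ to $\zeta\mathcal P_{N-1}$, and it sends $(x+r)\mathcal P_{N-1}=(1-z_rt)\mathcal P_{N-1}$ to $\mathcal P_{N-1}$.

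Hence $\gamma_N(z_r,z_r)$ for $\mu$ equals $\gamma_N(0,0)$ for $\sigma$. Moreover $|\tilde p|^2\sigma-m$ is the image of $|p|^2\mu-P_rm$ under $\psi^{-1}$. It remains to apply (10) to $\sigma$ and $\tilde p$. ∎

#### 3.1.2. Trial polynomials

We do not yet know that $\tau_N$ is of order $N$, so we construct trial polynomials at the scale $\tau_N$.

**Lemma 2.** *Let $\mu=w_\delta\nu$, where $\nu$ satisfies (H1). There is $\varepsilon=\varepsilon(\delta)>0$ such that, for $N\ge1$ and $0<r\le1$, the functions $g_r$ and $\frac r{x+r}g_r$ are within $C(r\tau_N)^{-\varepsilon}$ of $(x+r)\mathcal P_{N-1}$ in $L^2(\mu)$. The constant $C$ depends only on $\delta$ and on an upper bound for $\mathcal D$.*

*Proof.* Write $\tau=\tau_N$, and let $\operatorname{dist}$ denote the distance to $(x+r)\mathcal P_{N-1}$. Fix an integer $j\ge\alpha+4$. We have $w_\delta\asymp|x|^{2\alpha}$ and $\nu(|x|\le s)\le(1+\mathcal D)s$. A dyadic decomposition then gives
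$$\|(x+s)^{-j-1}\|\le Cs^{\alpha-1/2-j}\qquad(s>0).\tag{11}$$

*Simple poles.* Let $U=K_N(\cdot,1)/K_N(1,1)$, whose norm is $K_N(1,1)^{-1/2}$. By (4) its zeros lie on the circle. Hence $|U(1+s)|\ge|U(1)|=1$ for $s>0$.

For $s\ne r$, let $\ell$ be the affine function which equals $1/U$ at $t=1+s$ and at $t=1+r$. Its slope has modulus at most $2/|s-r|$, and $(1-\ell U)/(x+s)$ belongs to $(x+r)\mathcal P_{N-1}$. Thus
$$\operatorname{dist}\frac1{x+s}\le\Big\|\frac{\ell U}{x+s}\Big\|\le C\Big(\frac1s+\frac2{|s-r|}\Big)\tau^{-\alpha-1/2}.$$

*Multiple poles.* Let $0<h\le1$. Among the numbers $s(1+kh)$, $0\le k\le j+1$, choose $j+1$ numbers $s_0,\dots,s_j$ at distance at least $hs/2$ from $r$. On the circle,
$$\prod_k(x+s_k)^{-1}=(x+s)^{-j-1}(1+O(h)).$$
The partial fraction coefficients of this product are at most $(hs)^{-j}$ in modulus. Using (11) and the bound for simple poles, we get
$$\operatorname{dist}\,(x+s)^{-j-1}\le Cs^{\alpha-1/2-j}\big(h+h^{-j-1}(s\tau)^{-\alpha-1/2}\big).$$
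If $s\tau\ge1$, take $h=(s\tau)^{-(\alpha+1/2)/(j+2)}$. Otherwise use (11) alone. With $\varepsilon=\min\big(\frac18,\frac{\alpha+1/2}{j+2}\big)$ we obtain
$$\operatorname{dist}\,(x+s)^{-j-1}\le Cs^{\alpha-1/2-j}(s\tau)^{-\varepsilon}\qquad(s>0).\tag{12}$$

*Superposition.* For $l=1,2$ and $0<\Re\lambda<j+1$, the Mellin–Barnes and beta integrals read
$$\frac{r^l}{(x+r)^l}=\frac1{2\pi i}\int_{\Re u=1/2}\Gamma(u)\Gamma(l-u)\Big(\frac xr\Big)^{-u}du,$$
$$x^{-\lambda}=\frac{j!}{\Gamma(\lambda)\Gamma(j+1-\lambda)}\int_0^\infty\frac{s^{j-\lambda}\,ds}{(x+s)^{j+1}}.$$
Combining them with $\lambda=u+\delta$ gives
$$\frac{r^{l-1/2}x^{-\delta}}{(x+r)^l}=\int_0^\infty\frac{s^{j+1/2-\delta}}{(x+s)^{j+1}}H_l\Big(\frac sr\Big)\frac{ds}s,$$
where
$$H_l(y)=\frac{j!}{2\pi i}\int_{\Re u=1/2}\frac{\Gamma(u)\Gamma(l-u)\,y^{1/2-u}}{\Gamma(u+\delta)\Gamma(j+1-u-\delta)}\,du.$$

The quotient of gamma functions is holomorphic for $0<\Re u<1$. By Stirling's formula it is $O(|u|^{l-1-j})$ at infinity, which justifies the exchange of integrals. Moving the contour to $\Re u=\frac14$ or $\frac34$ shows that $|H_l(y)|\le C\min(y,1/y)^{1/4}$.

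By (11), the integral in $s$ converges in $L^2(\mu)$. By (12), its distance to $(x+r)\mathcal P_{N-1}$ is at most
$$C\int_0^\infty(s\tau)^{-\varepsilon}|H_l(s/r)|\frac{ds}s\le C(r\tau)^{-\varepsilon}.$$
Multiplying by $\sqrt{2+r}$ finishes the proof. ∎

For $\mu=w_\delta\nu$ we have $|g_r|^2\mu=P_r\nu$, a measure of bounded mass. Let $p$ be the orthogonal projection of $g_r$ on $(x+r)\mathcal P_{N-1}$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\big\||p|^2w_\delta\nu-P_rm\big\|\le\eta(r)+C(r\tau_N)^{-\varepsilon},\qquad\eta(r):=\int P_r\,d|\nu-m|.\tag{13}$$
By (7), $\int_0^1\eta(r)\,dr/r\le C\mathcal D$.

#### 3.1.3. From the kernel to the polynomial

We use the following case of [ELW, Theorem 1.13], restated for measures of arbitrary finite mass.

> Suppose that $s^{-2\alpha-1}\mu(0\le\theta<s)\to\sigma_+>0$ and $s^{-2\alpha-1}\mu(-s<\theta<0)\to\sigma_->0$ as $s\downarrow0$. Put $\varrho=K_N(1,1)^{1/(2\alpha+1)}$. Then
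> $$e^{-i(N+1)(z-\bar w)/(2\varrho)}\,K_N(e^{iz/\varrho},e^{iw/\varrho})/K_N(1,1)$$
> converges locally uniformly on $\mathbb C^2$, and the limit depends only on $\alpha,\sigma_+,\sigma_-$.

**Lemma 3.** *Suppose that*
$$|\mu-w_\delta m|(|x|\le s)=o(s^{2\alpha+1})\qquad(s\to0),\tag{14}$$
*and put $\beta_N(L)=B_N(e^{-L/\tau_N})$.*

*a) We have $\big|\log(\tau_N^{-\alpha}|\varphi_N(1)|)\big|\le\frac12d(0,\beta_N(1))+O(1)$.*

*b) If $d(0,\beta_N(1))$ is bounded, then $\tau_N\asymp N$ and $|\varphi_N(1)|\asymp N^\alpha$.*

*c) If in addition $\lim_{L\to\infty}\limsup_N|\beta_N(L)|=0$, then (6) holds with $|\lambda_N|=1$.*

*Proof.* For an entire function $G$ write $G^\#(z)=\overline{G(\bar z)}$ and
$$[G](z,w)=G(z)\overline{G(w)}-G^\#(z)\overline{G^\#(w)}.$$
Put
$$F_N(z)=\tau_N^{-\alpha}e^{-i(N+1)z/(2\tau_N)}\varphi_N^*(e^{iz/\tau_N}),\qquad F(z)=e^{-iz/2}E(z).$$
Then $F_N^\#(z)/F_N(z)=B_N(e^{iz/\tau_N})$.

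By (4) and the theorem just quoted, $[F_N]$ has the same limit for $\mu$ as for $w_\delta m$. For the latter measure the limit is $[F]$, by the Appendix. Thus $[F_N]\to[F]$ locally uniformly.

a) Let $\beta=\beta_N(1)$ and
$$R_N=\frac{F_N-\bar\beta F_N^\#}{\sqrt{1-|\beta|^2}},\qquad\text{so that}\qquad F_N=\frac{R_N+\bar\beta R_N^\#}{\sqrt{1-|\beta|^2}}.$$
Up to a unimodular constant, $R_N$ equals $[F_N](\cdot,i)/\sqrt{[F_N](i,i)}$. Since $|F^\#(i)|<|F(i)|$ and $F(0)\neq0$, this function converges to a combination of $F$ and $F^\#$ which does not vanish at $0$. Hence $|R_N(0)|\asymp1$. Assertion a) follows from $(1\pm|\beta|)/\sqrt{1-|\beta|^2}=e^{\pm d(0,\beta)/2}$.

b) By a), $|F_N(0)|\asymp1$. The identity $K_N(1,1)-K_{N-1}(1,1)=|\varphi_N(1)|^2$ reads
$$1-\Big(\frac{\tau_{N-1}}{\tau_N}\Big)^{2\alpha+1}=\frac{2\alpha+1}{\tau_N}\Big|\frac{F_N(0)}{F(0)}\Big|^2.$$
As $\tau_N\to\infty$, this gives
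$$\tau_N-\tau_{N-1}=(1+o(1))\,|F_N(0)/F(0)|^2.\tag{15}$$
Summing over $N$ proves b).

c) The expression of $F_N$ through $R_N$ shows that $(F_N)$ is a normal family, with limit points of the form $G=AF+A'F^\#$. Since $[F]=[G]=(|A|^2-|A'|^2)[F]$, we have $|A|^2-|A'|^2=1$.

As $L\to\infty$, $F^\#(iL)/F(iL)\to0$, so $G^\#(iL)/G(iL)\to\overline{A'}/A$. The hypothesis forces $A'=0$, and then $|A|=1$. Hence suitable unimodular multiples of $F_N$ converge to $F$. Now (15) gives $\tau_N\sim N$, and (6) follows. ∎

Hypothesis (H) implies (14). Indeed
$$\int_{|x|\le s}|x|^{2\alpha}d|\nu-m|\le s^{2\alpha+1}\int_{|x|\le s}\frac{d|\nu-m|}{|x|}=o(s^{2\alpha+1}),$$
and the bounded functions $V(s\,\cdot)$ tend to $0$ in measure on bounded intervals.

#### 3.1.4. The case $V=0$

Combine (9), Lemma 1 and (13). For fixed $L\ge1$ and $r_0\le1$,
$$d(0,\beta_N(L))\le d(0,B_N(z_{r_0}))+C\int_0^{r_0}\eta(r)\frac{dr}r+CL^{-\varepsilon}+o(1)\qquad(N\to\infty).\tag{16}$$
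Schwarz's lemma gives $|B_N(z_1)|\le\frac12$. Taking $r_0=L=1$, we see that Lemma 3 b) applies. This proves Theorem 1, and also that $\tau_N\asymp N$.

Suppose that $a_N\to0$. By (3), $B_{N+1}=z(B_N-\bar a_N)/(1-a_NB_N)$, so that
$$|B_{N+1}(z)|\le|z|\,(|B_N(z)|+|a_N|)\qquad(|z|<1).$$
Hence $B_N(z)\to0$ in the disc. In (16), let $N\to\infty$, then $r_0\to0$, then $L\to\infty$. Lemma 3 c) gives the implication i) ⇒ ii) of Theorem 2.

#### 3.1.5. The general case

The measures $\mu$ and $w_\delta\nu$ are comparable. By the previous paragraph and the extremal property of $K_N(1,1)$, both have $\tau_N\asymp N$.

Let $n=\lfloor N/2\rfloor$. Take a Jackson kernel, that is, a trigonometric polynomial $J\ge0$ of degree at most $n$ with $\int J\,dm=1$ and $\int\theta^2J\,dm\le Cn^{-2}$. By the Fejér–Riesz theorem there is $Q_N\in\mathcal P_n$, without zeros in the closed disc, such that $|Q_N|^2=J*e^{-V}$.

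The function $\chi_N=|Q_N|^2e^V$ is bounded above and below, uniformly in $N$. Since $\Lambda$ is bounded and tends to $0$ at $0$,
$$\int_{-\pi}^\pi\frac{|\chi_N-1|}{|\theta|+1/N}\,d\theta\le C\int_{-\pi}^\pi J(h)(1+N|h|)\Lambda(-h)\,dh\longrightarrow0.\tag{17}$$

Let $p\in(x+r)\mathcal P_{n-1}$ be the polynomial of (13), for the measure $w_\delta\nu$ and the degree $n$. We have $|pQ_N|^2\mu=\chi_N|p|^2w_\delta\nu$. Lemma 1, applied to $pQ_N$, gives
$$\gamma_N(z_r,z_r)\le C\eta_N(r),\qquad\eta_N(r):=\eta(r)+\int P_r|\chi_N-1|\,dm+(rN)^{-\varepsilon}.\tag{18}$$
By (7) and (17), the middle term contributes $o(1)$ to (9). So (16) still holds, and we conclude as before.

It remains to prove ii) ⇒ i). At the point $z=e^{-L/N}$, formula (6) gives
$$|\varphi_{N+1}^*(z)/\varphi_N^*(z)|\to1,\qquad|B_N(z)|\to|F^\#(iL)/F(iL)|.$$
By (3), $\liminf_N\sqrt{1-|a_N|^2}\ge1-|F^\#(iL)/F(iL)|$. The right side tends to $1$ as $L\to\infty$. Theorems 1 and 2 are proved. ∎

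### 3.2. Proof of Theorem 3 and of the corollaries

The measure now belongs to the Szegő class, with Szegő function $D(z)=(1-z)^\delta c_1(z)$. By Szegő's theorem [Si, Ch. 2], $a_N\to0$, $\|\Phi_N\|\to c_1(0)$, and $\varphi_N^*D\to1$ locally uniformly in the disc. In particular (6) holds with $|\lambda_N|=1$. We shall prove that
$$\lim_{L\to\infty}\limsup_{N\to\infty}\big|\arg(\varphi_N^*D)(e^{-L/N})\big|=0,\tag{19}$$
where the argument is the continuous branch vanishing at $0$.

Let $v_z\in L^2(\mu)$ vanish on a Lebesgue null set carrying the singular part of $\mu$, and equal $1/(D(t)(1-\bar zt))$ elsewhere. Then $\|v_z\|^2=1/(1-|z|^2)$, and $\langle p,v_z\rangle=p(z)D(z)$ for every polynomial $p$. Let $S$ be the orthogonal projection on $\mathcal P_N^\perp$. By (4),
$$G(z):=|\varphi_N^*(z)D(z)|^2(1-|B_N(z)|^2)=1-(1-|z|^2)\|Sv_z\|^2.\tag{20}$$

Let $1/N\le r\le1$, and put
$$u=\sqrt{1-z_r^2}\,v_{z_r},\qquad A=(Q_Nc_1)(z_r),\qquad\tilde\eta_N(r)=\eta_N(r)+\int P_r|\log\nu'|\,dm.$$
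The function $Q_Nc_1$ is outer and belongs to $H^2$. Hence $\langle Q_Ng_r,u\rangle=\int Q_Nc_1P_r\,dm=A$, and
$$\|u-A^{-1}Q_Ng_r\|^2=\frac{\int P_r\chi_N\,d\nu}{\exp\int P_r\log(\chi_N\nu')\,dm}-1\le C\tilde\eta_N(r).$$
(The logarithm of this quotient is the entropy used in [BD].) By (7), $\tilde\eta_N$ and $1/A$ are bounded. The functions $Q_N$ and $r/(x+r)$ are bounded on the circle. Lemma 2, for $w_\delta\nu$ and the degree $n$, therefore gives
$$\|Su\|^2+\Big\|S\Big(\frac r{x+r}u\Big)\Big\|^2\le C\tilde\eta_N(r).$$

Let $\partial_\phi$ denote the derivative with respect to $\arg z$. At $z=z_r$ we have $\partial_\phi v_z=-i\big(\frac{1+r}{x+r}-1\big)v_z$. From (20), and then from (8) and (18), we get at this point
$$1-G\le C\tilde\eta_N(r),\qquad|\partial_\phi G|\le\frac{C\tilde\eta_N(r)}r,\qquad\big|\partial_\phi\log(1-|B_N|^2)\big|\le\frac{C\eta_N(r)}r.$$

If $r_0$ is small and $L,N$ are large, then $\tilde\eta_N$ is uniformly small on $[L/N,r_0]$, by (7), (17) and dominated convergence. So $G\ge\frac12$ there. The Cauchy–Riemann equations for $\log(\varphi_N^*D)$ now give
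$$\Big|\frac d{dr}\arg(\varphi_N^*D)(z_r)\Big|\le\frac{C\tilde\eta_N(r)}r.$$
The argument at $z_{r_0}$ tends to $0$. Integrating, we bound the upper limit in (19) by
$$C\int_0^{r_0}\Big(\eta(r)+\int P_r|\log\nu'|\,dm\Big)\frac{dr}r+CL^{-\varepsilon}.$$
The integral is finite by (7), and tends to $0$ with $r_0$. This proves (19).

The point $1$ is a Lebesgue point of $\log c$ with value $0$, so $\int P_r|\log c|\,dm\to0$. Hence $|c_1(z_r)|\to1$ and $(\log c_1)'(z_r)=o(1/r)$. In particular $c_1(e^{-L/N})/c_1(e^{-1/N})\to1$ for fixed $L$. By (6),
$$(\varphi_N^*D)(e^{-L/N})=\bar\lambda_N\,c_1(e^{-1/N})\,L^\delta E(iL)+o(1).$$
Since $L^\delta E(iL)\to1$ as $L\to\infty$, (19) shows that $\bar\lambda_Nc_1(e^{-1/N})\to1$.

When $V$ is constant, the radial limit of $\log c_1$ exists by dominated convergence, because $|t-z|\ge|t-1|/2$ for $0\le z\le1$. Theorem 3 is proved. ∎

*Proof of Corollary 1.* By Theorem 3, $N^{-\delta}\Phi_N^*(1+\zeta/N)$ tends to $E(-i\zeta)\,c_1(0)/c_1(1)$ locally uniformly. Differentiating at $\zeta=0$ gives the first formula. For the second, reverse the polynomial and use (27). ∎

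*Proof of Corollary 2.* Rotate a point of the subarc to $1$ and divide $\mu$ by its density there. Then (H) holds with $\delta=0$ and $V=0$, and $\mathcal D$ is bounded independently of the point.

Here $\tau_N=K_N(1,1)$. Take $r=\min(1,1/\tau_N)$. By (9), Lemma 1 and (13), $d(0,B_N(z_r))$ is bounded in terms of $\mathcal D$ alone. The inequality $|e_{z_r}(1)|^2\le K_N(1,1)$ and (4) give
$$|\varphi_N(1)|^2\le rK_N(1,1)\,e^{d(0,B_N(z_r))}\le C.\qquad∎$$

### 3.3. Proof of Theorem 4

Here $\mu=e^Ww_\delta m$ with $W\in\mathcal C_\omega$. Condition (14) holds, and $\tau_N\asymp N$ by comparison with $w_\delta m$. We write $\omega$ for $\omega(|\theta|)$.

#### 3.3.1. Two preliminary estimates

Let $\langle\cdot,\cdot\rangle_0$ be the scalar product of $L^2(w_\delta m)$, and let $\Pi$ be the corresponding projection on $\mathcal P_N$. The operator $Tp=\Pi(e^Wp)$ on $\mathcal P_N$ is self-adjoint and commutes with $p\mapsto p^*$. The norms of $T^{\pm1}$ are at most $e^{\omega(\pi)}$.

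Put $y_r=T^{-1}\Pi g_r$. For $p\in\mathcal P_N$,
$$\langle p,y_r\rangle=\langle p,g_r\rangle_0=\sqrt{1-z_r^2}\,(1-z_r)^\delta p(z_r),$$
so $y_r$ is a multiple of $e_{z_r}$. Let $\xi(r)^2=\int\omega^2P_r\,dm$, which tends to $0$ with $r$. Lemma 2 for the model weight gives, uniformly in $W$,
$$\|(T-1)\Pi g_r\|+\|y_r-g_r\|+\big|\|y_r\|-1\big|\le C\big(\xi(r)+(rN)^{-\varepsilon}\big).\tag{21}$$

The second estimate is an averaging principle. Fix $\kappa\in(0,1)$. We call *cells* the intervals $\pm[\pi(1+\kappa)^{-k-1},\pi(1+\kappa)^{-k}]$, $k\ge0$. We call a real function $\psi$ a *phase* if $\psi'(\theta)=N+O(1/|\theta|)$, with a constant depending only on $\delta$.

Let $h$ be continuous and $2\pi$-periodic, and let $M$ be large. On a cell $I$ contained in $\{|\theta|\ge M/N\}$, taking $\psi$ as the variable gives
$$\frac1{m(I)}\int_Ih(\psi)\,dm=\int h\,d m+O\Big(\frac{\|h\|_\infty}{\kappa M}\Big).\tag{22}$$

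#### 3.3.2. The upper bound

Fix $R\ge2$. Constants in the error terms may depend on it. For $r\ge1/N$ put $r'=r/R$, $p=\Pi g_r$ and $q=(\Pi g_{r'})^*$. Then
$$\gamma_N(z_r,z_{r'})=\frac{|\langle T^{-1}p,q\rangle_0|}{\|y_r\|\,\|y_{r'}\|}.$$
Expand $T^{-1}=1-(T-1)+(T-1)T^{-1}(T-1)$.

- The first term is bounded by the value of $\gamma_N(z_r,z_{r'})$ for the model weight. This is $O((rN)^{-\varepsilon})$ by (8), (9), Lemma 1 and (13).
- The third term is $O(\xi(r)^2+(rN)^{-\varepsilon})$ by (21).
- Up to an error of the same size, the second term is
$$-\int Wg_rg_{r'}\bar t^{\,N}w_\delta\,dm=-\int W|k_rk_{r'}|e^{-i\psi_r}dm,$$
where $\psi_r$ is a phase.

The last integral is at most $\xi(r)$ in modulus, so replacing the denominator by $1$ costs the same error again. Adding a constant to $\psi_r$, we may assume that the integral is real. Now use (8) and
$$|k_rk_{r'}|\,\sinh\tfrac12d(z_r,z_{r'})=\frac{r-r'}{|x+r||x+r'|}.$$
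We obtain
$$\tfrac12d\big(B_N(z_r),B_N(z_{r'})\big)\le\int\frac{\omega\,(r-r')\,|\cos\psi_r|}{|x+r||x+r'|}\,dm+C\big(\xi(r)^2+(rN)^{-\varepsilon}\big).\tag{23}$$

Sum (23) over $r=R^{-k}\ge1/N$, $k\ge0$. The errors add up to at most
$$C+C\int\frac{\omega^2\,dm}{|x|+1/N}=o(\Omega_N).$$
In the main terms, the region $|\theta|\le 2M/N$ contributes $O(1)$ for fixed $M$. On each remaining cell the fraction $1/(|x+r||x+r'|)$ varies by a factor $1+O(\kappa)$, with an absolute constant. Bound $\omega$ by $\omega(\min(\pi,(1+\kappa)|\theta|))$, which exceeds its maximum on the cell and changes $\Omega_N$ by $O(1)$. For large $M$, (22) then allows us to replace $|\cos\psi_r|$ by $2/\pi+O(\kappa)$.

Next,
$$\frac{(r-r')|x|}{|x+r||x+r'|}\le\min\Big(1,\frac{|x|}{r'},\frac r{|x|}\Big).$$
The sum of the right side over all $r\in R^{\mathbb Z}$ is a periodic function of $\log|x|$, with mean $1+2/\log R$. Since $\omega$ is bounded and monotone, replacing this function by its mean costs $O(1)$. Finally, $\int_{|\theta|\ge1/N}\omega\,|x|^{-1}dm=\Omega_N/\pi+O(1)$.

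The first point of the chain is $z_1=\frac12$, and the last is at bounded hyperbolic distance from $e^{-1/\tau_N}$. By the Schwarz–Pick lemma we conclude that
$$\tfrac12d(0,\beta_N(1))\le\Big(\frac2\pi+O(\kappa)\Big)\Big(1+\frac2{\log R}\Big)\frac{\Omega_N}\pi+o(\Omega_N).$$
Apply Lemma 3 a), and let $\kappa\to0$ and $R\to\infty$.

#### 3.3.3. The lower bound

We increase $f_N$ by following its gradient. Let $W$ vary in the direction of a real continuous function $Z$. Differentiating the orthogonality relations gives
$$\dot\Phi_N(1)=-\int Z\,\Phi_N(t)K_{N-1}(1,t)\,d\mu,$$
while $\log\|\Phi_N\|$ has derivative $\frac12\int Z|\varphi_N|^2d\mu$. Put $X(t)=B_N(t)/B_N(1)$. By (4),
$$\frac{\varphi_N(t)K_N(1,t)}{\varphi_N(1)}=|\varphi_N(t)|^2\,\frac{X-1}{t-1}.$$
It follows that
$$\dot f_N=-\frac12\int Z\Big(\cot\frac\theta2\,\Im X-\Re X\Big)|\varphi_N|^2d\mu.\tag{24}$$

We claim that, if $M$ is large enough in terms of $\kappa$, then for all $W\in\mathcal C_\omega$ and every cell $I\subset\mathcal A=\{M/N\le|\theta|\le1/M\}$,
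$$\int_I|\Im X|\,|\varphi_N|^2d\mu\ge\Big(\frac2\pi-\kappa\Big)m(I).\tag{25}$$

To see this, let $r$ be the distance from $I$ to $0$, and set
$$\beta=B_N(z_r),\qquad Y=e^{-i(N+1)\theta/2}\varphi_N^*(t),\qquad\tilde Y=\frac{Y-\bar\beta\,\overline Y}{\sqrt{1-|\beta|^2}}.$$
The quantity $|\varphi_N|^2\Im X=\Im\big(\overline{B_N(1)}\,\overline Y^2\big)$ is a real quadratic form of determinant $-1$ in $Y\in\mathbb R^2$. The map $Y\mapsto\tilde Y$ is real linear with determinant $1$. Hence this quantity is also a quadratic form $\mathfrak q(\tilde Y)$ of determinant $-1$, and we may write
$$\mathfrak q(e^{i\phi})=q_0+q_1\cos(2\phi+\phi_0),\qquad q_1=\sqrt{1+q_0^2}.$$
For fixed $q_1$, the mean of $|q_0+q_1\cos(\cdot)|$ is an even convex function of $q_0$. It is therefore at least $2q_1/\pi$. Also $|\mathfrak q|\le2q_1$ on the unit circle.

By (4), $e_{z_r}$ is a unimodular multiple of $e^{i(N+1)\theta/2}\tilde Yk_r$. On $I$ we have $|k_r|^2\asymp1/m(I)$, with constants depending on $\kappa$. So (21) provides a phase $\psi$ such that
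$$\frac1{m(I)}\int_I\big|\tilde Y\sqrt{w_\delta}-e^{-i\psi/2}\big|^2dm\longrightarrow0\qquad(M\to\infty),$$
uniformly in $N$, $I$ and $W$. Moreover $e^W\to1$ uniformly on $\mathcal A$. By (22), the left side of (25) is at least $(2/\pi-o(1))\,q_1m(I)$. Since $q_1\ge1$, the claim follows.

The measure $|\varphi_N|^2\mu$ has mass one, and $\frac12\cot\frac\theta2=\frac1\theta+O(1)$. Sum (25) over the cells, using the monotonicity of $\omega$. By (24), at every $W\in\mathcal C_\omega$ there is a continuous direction $Z$, supported in $\mathcal A$ and with $|Z|\le\omega$, such that
$$\dot f_N\ge\Big(\frac2{\pi^2}-C\kappa\Big)\Omega_N-C'.\tag{26}$$
Here $C$ is absolute, and $C'$ depends on neither $N$ nor $W$. The direction $-Z$ gives the same bound for $-f_N$.

Now let $W_0\in\mathcal C_\omega$ vanish near $0$. Theorem 1 gives $f_N(W_0)=O(1)$. Take $M$ so large that $W_0=0$ for $|\theta|\le1/M$. Starting from $W_0$, make $n$ steps $W\mapsto W+Z/n$, choosing $Z$ as above at each step. All the functions obtained lie in $\mathcal C_\omega$.

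For fixed $N$, $f_N$ is a smooth function of finitely many moments, and the moment matrices stay in a compact set of positive definite matrices. The Taylor errors therefore add up to $O_N(1/n)$. Taking $n$ large, we obtain the following, for either sign and all large $N$. There is $W_1\in\mathcal C_\omega$, vanishing near $0$ and equal to $W_0$ for $|\theta|\ge1/M$, with
$$\pm f_N(W_1)\ge\Big(\frac2{\pi^2}-2C\kappa\Big)\Omega_N.$$

Repeat this construction with alternating signs, with $\kappa\to0$ and with degrees $N_k\to\infty$. After stage $k$, confine all later changes to a neighbourhood of $0$ so small that they alter $f_{N_k}$ by at most $1$. The limit function is continuous away from $0$, and it is continuous at $0$ because it is bounded by $\omega$. It has the required upper and lower limits. ∎

### 3.4. Proof of Theorem 5

The process (1) is determinantal with kernel $K_{N-1}$. If $\mathcal N$ is the number of points with $N\theta_j\in I$, then
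$$\mathbb E(1-\zeta)^{\mathcal N}=\sum_{k\ge0}\frac{(-\zeta)^k}{k!}\int_{(I/N)^k}\det\big[K_{N-1}(t_i,t_j)\big]_{i,j\le k}\,d\mu^{\otimes k}.$$

By (4) and (6), $N^{-2\alpha-1}K_{N-1}(e^{iu/N},e^{iv/N})$ tends to $\mathcal K(u,v)$ uniformly on $I^2$. The diagonal is included by Cauchy's formula. By (14), the image of $N^{2\alpha+1}\mu$ under $\theta\mapsto N\theta$ converges in total variation on $I$ to $|u|^{2\alpha}e^{\pi b\operatorname{sgn}u}du/2\pi$.

Hadamard's inequality bounds the $k$-th term by $(C|\zeta|)^k/k!$. The series therefore converges to $\det(\mathrm{Id}-\zeta\mathcal K)$, locally uniformly in $\zeta$. Differentiating at $\zeta=1$ proves the theorem. ∎

## 4. Appendix: the model weight

For $\mu=w_\delta m$ the orthogonal polynomials are known explicitly, by work of Askey and Sri Ranga (see [SR]):
$$\Phi_N^*(t)=\frac{(2\alpha+1)_N}{(\bar\delta+1)_N}\,{}_2F_1(-N,\delta;2\alpha+1;1-t),\qquad\|\Phi_N\|^2=\frac{N!\,\Gamma(N+2\alpha+1)}{|\Gamma(N+\delta+1)|^2}.$$
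Stirling's formula and dominated convergence in the series give $N^{-\delta}\varphi_N^*(e^{iz/N})\to E(z)$ locally uniformly. Summing $|\varphi_j(1)|^2$ gives $\tau_N\sim N$. In the notation of Lemma 3, it follows that $N^{-ib}F_N\to F$.

Kummer's transformation reads
$$e^{iz}E^\#(z)=\frac{\Gamma(\delta+1)}{\Gamma(2\alpha+1)}\,{}_1F_1(\delta+1;2\alpha+1;iz).\tag{27}$$
The classical limit $L^u\,{}_1F_1(u;v;-L)\to\Gamma(v)/\Gamma(v-u)$, as $L\to+\infty$, then gives
$$L^\delta E(iL)\to1,\qquad F^\#(iL)/F(iL)=O(1/L).$$

By Hurwitz's theorem, $F$ has no zero in the upper half-plane. There $|F^\#/F|\le1$, as a limit of the same inequality for $F_N$. The inequality is strict by the maximum principle, since the quotient tends to $0$ along the imaginary axis.
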